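# Persistent Test-time Reasoning in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving subgames at test time strengthens agents in two-player zero-sum imperfect-information games, but the result is normally discarded after each playthrough. When the strategy is a neural network, keeping the result can damage play elsewhere. Kubíček, Lisý and Sandholm asked whether such updates can be made persistent. We show that they can, and we determine what persistence is worth.

Suppose that an $L$-Lipschitz actor-critic network with $d$ weights represents an equilibrium somewhere within distance $r$ of the blueprint, where $\rho=Lr\le1$. An agent that resets can be made to lose $\Omega(\rho)$ in every playthrough. We construct a persistent agent that, given the value of the game, falls short of it by $O(d\rho)$ **in total**, in expectation, over any number of playthroughs against any opponent. This bound is optimal and has no further dependence on the size or length of the game. At a logarithmic cost, the agent's cumulative utility also stays arbitrarily close to the blueprint's guarantee or above it. Affine networks need only convex optimization. For smooth networks, we give a gradient update that never moves the weights away from the equilibrium.

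## 1 Introduction

The strongest programs for poker and Stratego combine a precomputed *blueprint* with reasoning about the situation actually reached [1, 2, 3]. With hidden information, a subgame cannot be solved in isolation, because its solution depends on earlier play. *Gadget games* supply the missing context, and they ensure that re-solving does not increase exploitability [4, 5, 6].

Kubíček, Lisý and Sandholm [7] brought gadget games to reinforcement learning by training the blueprint network on the current subgame. They observed that shared weights carry these updates into other subgames and weaken the overall strategy. Their agent therefore resets after every playthrough, and they left persistent updates as an open problem. Resetting has a cost: an opponent who finds a weakness that re-solving cannot repair may use it forever.

Earlier work covers parts of this problem. Zhang and Sandholm [8] proved that writing subgame solutions into a tabular blueprint never increases its exploitability. This requires separate storage for each subgame and does not guarantee improvement. Libratus extended its blueprint where its opponents played [2], and real-time heuristic search learns persistently in single-agent problems [9]. Online learning from payoffs alone also approaches the value of the game, but its regret bounds grow with the number of information sets and as $\sqrt T$ in the number of playthroughs [10].

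In this work, we change what the agent keeps. Solving a gadget game reveals whether the critic's promises can be met under the beliefs that the actor induces. The agent keeps this constraint and discards the solved strategy. Every equilibrium satisfies every such constraint, so the opponent cannot mislead the agent through its choice of subgames.

Our main result bounds the agent's total shortfall by $O(d\rho)$ for an arbitrary Lipschitz network. We prove a matching lower bound. We also show that the shortfall is unbounded if either persistence or test-time reasoning is removed.

Several of our tools are established. Eliminating inconsistent hypotheses is standard in mistake-bound learning [11] and reinforcement learning [12]. Our sampling rule is a chaining construction [13] with the conditional entropies used for metrical task systems [14]. Loss bounds independent of $T$ are known for realizable online regression [15] and for chasing nested convex bodies [16]. The new step is a reduction (Lemma 2): the opponent's gain in a playthrough is bounded by how far that playthrough moves the agent's distribution over weights.

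## 2 Background

We consider finite two-player zero-sum factored-observation stochastic games with perfect recall [17]. The agent is Player 1, and its total utility $u$ lies in $[-1,1]$. Both players and chance move at every step, with an inactive player having a single action.

A history $h$ belongs to an information set (infoset) $I(h)$ of the agent, an infoset $J(h)$ of the opponent, and a public state. We write $J\in s$ when $J$ lies in public state $s$, and $J_0$ for the opponent's initial infoset. The probability of reaching $h$ factors as $P_c(h)x(h)y(h)$. These factors are the *reaches* of chance, the agent and the opponent. We omit histories with $P_c(h)=0$.

A strategy *guarantees* $\tau$ if it earns at least $\tau$ in expectation against every opponent. Its *exploitability* is the value of the game minus its best guarantee.

### 2.1 Subgame solving

The public tree is divided into a *trunk* and *subgames*. A playthrough visits trunk states $s_0,\dots,s_{\ell-1}$ and then a subgame root $s_\ell$, where $\ell<H$. The agent can solve any one subgame at test time, but the trunk may be far too large to traverse. A subgame may be terminal.

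For weights $\theta\in\Theta$, the network provides two things:

- an *actor*, which is a strategy for the agent in the trunk, with reach $x_\theta$;
- a *critic* $v_\theta(J)\in[-1,1]$ at the opponent's infosets in the trunk and at subgame roots.

We read $v_\theta(J)$ as the utility promised to the agent when the opponent is at $J$. The actor determines the opponent's belief $\beta_\theta$:

$$w_\theta(J)=\sum_{h\in J}P_c(h)x_\theta(h),\qquad \beta_\theta(h\mid J)=\frac{P_c(h)x_\theta(h)}{w_\theta(J)}.$$

We assume $w_\theta(J)>0$. Let $u(h;\xi,y)$ be the expected total utility when play continues from $h$ with strategies $\xi$ and $y$. At a subgame root $s$, the *max-margin gadget* [5] solves

$$e_s(\theta)=\min_\xi\max_{J\in s}\Big[v_\theta(J)-\min_y\sum_{h\in J}\beta_\theta(h\mid J)\,u(h;\xi,y)\Big].\tag{1}$$

The strategy $\pi_\theta$ follows the actor in the trunk and then plays a minimizer $\xi$ of (1).

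A network with weights in $\mathbb R^d$ is *$L$-Lipschitz* if every $\ln x_\theta(h)$ and every $v_\theta(J)$ is $L$-Lipschitz in $\theta$ in the Euclidean norm. The first condition concerns the reach of a whole history. We write $\theta_0$ for the blueprint's weights.

### 2.2 Repeated play

The game is played repeatedly, and $u_n$ is the utility in playthrough $n$. The opponent knows the game, the agent's algorithm and everything from earlier playthroughs. It does not see the agent's random choices in the current playthrough, except through the game's observations.

As in the notion of soundness of Šustr et al. [18], we evaluate total utility. The *shortfall* from a target $\tau$ is

$$S_T=T\tau-\mathbb E\sum_{n=1}^T u_n .$$

If a fair coin assigns the seats, the value of the game is $0$. With $\tau=0$, the shortfall is then the opponent's expected total winnings.

## 3 Persistent imperfect-information subgame solving

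A small game shows how keeping the solved strategy can fail. The agent secretly chooses $z\in\{\pm1\}$, and the opponent publicly selects subgame A or B.

- In A, the opponent chooses $b\in\{\pm1\}$ and the utility is $bz$.
- In B, the agent secretly chooses a second sign $z'$, the opponent chooses $b$, and the utility is $b(z'-2z)/3$.

Suppose that one shared weight gives each sign the mean $m=\tanh\theta$. The exploitability is $|m|$, so the network can represent an equilibrium.

For $|m|<1/2$, solving B requires $z'$ to have mean $2m$. This change is safe in the current playthrough, since $z$ has already been drawn. If the new weight is kept, however, the exploitability doubles. Starting from any $m\neq0$, about $\log_2(1/|m|)$ visits to B raise it to at least $1/2$. The opponent can then select A forever, where the agent has no decision to retrain.

The solution of B compensates for an error in the trunk, and the shared weight feeds that compensation back into the error. This loop requires hidden information, because otherwise the solution of a subgame would not depend on the trunk.

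### 3.1 Persistence with an arbitrary network

We call $e_s(\theta)$ the *deficit* at $s$. At a trunk state, we define it by one step of look-ahead:

$$e_s(\theta)=\max_{J\in s}\max_{a}\Big[v_\theta(J)-\sum_{J'}\frac{w_\theta(J')}{w_\theta(J)}\,v_\theta(J')\Big].\tag{2}$$

Here $a$ is an action of the opponent, and $J'$ ranges over the infosets that immediately follow $(J,a)$. The ratios in (2) sum to one.

For $\zeta\ge0$, the weights $\theta$ are *$\zeta$-sound* if $e_s(\theta)\le\zeta$ at every trunk state and subgame root. They are *sound* if this holds with $\zeta=0$. An equilibrium actor, together with its counterfactual best-response values, is sound and promises the value of the game at $J_0$.

In the example, take $v_\theta\equiv0$. The deficit is $0$ in B and $|m|$ in A. Thus B asks for no change, while A points to $m=0$.

**Distances.** Let $D(\theta,\theta')$ be the largest of the following quantities over all $J$:

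$$\Big|\ln\frac{w_\theta(J)}{w_{\theta'}(J)}\Big|,\qquad |v_\theta(J)-v_{\theta'}(J)|,\qquad \tfrac12\|\beta_\theta(\cdot\mid J)-\beta_{\theta'}(\cdot\mid J)\|_1 .$$

In this subsection and the next, $\Theta$ is finite. For instance, it may contain the weight vectors near $\theta_0$ at any fixed precision. Our bounds do not depend on that precision.

Fix nested partitions $\mathcal P_0=\{\Theta\},\mathcal P_1,\dots,\mathcal P_m$ that end in singletons. For $k<m$, suppose each cell of $\mathcal P_k$ has $D$-diameter at most $\Delta_k>0$ and at most $N_k\ge2$ children. Put

$$\Delta=\Delta_0,\qquad \Gamma=\Big(\sum_{k<m}\sqrt{\Delta_k\ln N_k}\Big)^2,\qquad \eta_k=\sqrt{\frac{\Gamma\Delta_k}{\ln N_k}},\qquad B=9e^{\Delta}\Gamma .$$

**Sampling.** Take a nonempty $K\subseteq\Theta$ and scores $\psi:\Theta\to\mathbb R$. For cells that meet $K$, define

$$\Phi_{\{\theta\}}=\psi(\theta),\qquad \Phi_C=\eta_k\ln\sum_{C'}e^{\Phi_{C'}/\eta_k}\quad(C\in\mathcal P_k),$$

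where $C'$ ranges over the children of $C$ that meet $K$. Write $\Phi(K)=\Phi_\Theta$. To sample from the distribution $\mu_K$, descend from the root, choosing each child with probability

$$p(C'\mid C)=e^{(\Phi_{C'}-\Phi_C)/\eta_k}.$$

**Algorithm 1: Persistent subgame solving**

1. If the target $\tau$ is given, start with $K=\{\theta:v_\theta(J_0)\ge\tau\}$ and use $\psi=0$. Otherwise, start with $K=\Theta$ and use $\psi(\theta)=n\,v_\theta(J_0)/(9e^\Delta)$ in playthrough $n$.
2. Draw $\theta\sim\mu_K$ and play $\pi_\theta$.
3. For each visited state $s_0,\dots,s_\ell$, remove from $K$ all weights whose deficit there exceeds $\zeta$. Return to step 2.

**Theorem 1.** *Suppose some $\theta^*\in\Theta$ is $\zeta$-sound and has $v_{\theta^*}(J_0)\ge\tau$. Against every opponent and for every $T$, Algorithm 1 satisfies*

$$S_T\le\begin{cases}B+e^\Delta H\zeta T&\text{if }\tau\text{ is given},\\ B(1+\ln T)+e^\Delta H\zeta T&\text{otherwise.}\end{cases}$$

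*Every strategy $\pi_\theta$ that it plays guarantees $\tau-6\Delta-H\zeta$.*

*If the network is $L$-Lipschitz and $\Theta\subset\mathbb R^d$ lies within distance $r$ of $\theta_0$, then with $\rho=Lr$ we may take*

$$\Delta=2\rho,\qquad B\le470\,e^{2\rho}d\rho .$$

All proofs are in Appendix A.

When $\zeta=0$ and $\tau$ is the known value of the game, the shortfall is at most $B$ for the agent's whole lifetime. In particular, if the opponent always best responds, the expected exploitabilities of the agent's successive mixed strategies sum to at most $B$. If no equilibrium is nearby, the second bound competes with the best promise made by any $\zeta$-sound weights in $\Theta$.

The set $K$ is determined by the stored playthroughs, and few of them are needed. With $\tau$ given, suppose the agent skips the removal whenever it would lower $\Phi(K)$ by less than $\gamma$. It then stores at most $\Gamma/\gamma$ playthroughs, and the bound increases by $9e^\Delta\gamma T$.

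### 3.2 Safety with respect to the blueprint

The blueprint may be much less exploitable than its distance from $\theta^*$ suggests. Theorem 5 will show that a learning agent cannot preserve such a guarantee in every individual playthrough. It can preserve it cumulatively.

The agent can test weights even while playing the blueprint. It can therefore introduce the new strategy gradually and risk only what it has gained. This idea comes from safe opponent exploitation [19]; see also [20].

**Theorem 2.** *In the setting of Theorem 1, let $\zeta=0$ and let $\tau$ be given. Let $\bar\pi$ follow the actor of $\theta_0\in\Theta$ in the trunk and guarantee $\tau-\epsilon$, where $\epsilon>0$. Fix $0<\delta\le B$. In playthrough $n$, perform step 2 with probability*

$$p_n=\min\{1,(\delta/B)(1+\epsilon/B)^{n-1}\},$$

*and play $\bar\pi$ otherwise. Always perform step 3. Then, for every opponent and every $T$,*

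$$\mathbb E\sum_{n=1}^Tu_n\ge T(\tau-\epsilon)-\delta\qquad\text{and}\qquad S_T\le(B+\epsilon)\Big(1+\ln\frac B\delta\Big).$$

The strategy $\bar\pi$ may itself use test-time reasoning in the subgames.

### 3.3 Persistence by optimization

Algorithm 1 inspects only visited states, but sampling from $\mu_K$ can take time exponential in $d$. Two kinds of network allow simpler updates.

Call the network *affine* if the reaches $x_\theta(h)$ and the counterfactual values $w_\theta(J)v_\theta(J)$ are affine in $\theta$. Learned mixtures of fixed actor-critic pairs are an example. In this case $K$ is convex, and the agent can follow its Steiner point [16].

**Theorem 3.** *Let $\Theta$ be the ball of radius $r$ around $\theta_0$, on which the network is affine and $L$-Lipschitz. Suppose it contains a sound $\theta^*$ with $v_{\theta^*}(J_0)\ge\tau$. Run Algorithm 1 with $\tau$ given and $\zeta=0$, but change step 2. In playthrough $n$, maximize $n^4$ independent, uniformly random unit linear functions over $K$, and use the average of the maximizers. Then, for every opponent and every $T$,*

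$$S_T\le(9e^{2\rho}d+10)\rho .$$

For smooth networks, the agent can keep just one weight vector. Lemma 4 expresses each deficit as a maximum of smooth *pieces*. A piece has the form $F(\theta)=\mathbb E[\phi_\theta(h)]$, where the distribution of $h$ depends on the actor. Its gradient is an actor-critic gradient:

$$\nabla F=\mathbb E[\nabla\phi_\theta(h)]+\operatorname{Cov}\big(\phi_\theta(h),\nabla\ln x_\theta(h)\big).$$

After playthrough $n$, let $e_n$ be the largest of $\tau-v_\theta(J_0)$ and the deficits at the visited states. Let $F$ be a piece attaining it. If $e_n$ exceeds a threshold $\kappa$, update

$$\theta\leftarrow\theta-\frac{e_n}{32L^2}\nabla F(\theta).\tag{3}$$

This is a residual-gradient update [21] with a Polyak-type step [22].

**Theorem 4.** *Suppose a sound $\theta^*$ with $v_{\theta^*}(J_0)\ge\tau\ge-1$ lies within distance $r$ of $\theta_0$. Within distance $2r$ of $\theta_0$, let all $\ln x_\theta(h)$ and $v_\theta(J)$ be twice continuously differentiable, with gradient norm at most $L$ and Hessian operator norm at most $M$. Run (3) from $\theta_0$ with $\kappa=(4M+8L^2)r^2$.*

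*For every sequence of playthroughs, $\|\theta-\theta^*\|$ never increases, and the current strategy guarantees $\tau-6L\|\theta-\theta^*\|$. Moreover,*

$$S_T\le(H+1)(8+\kappa T).$$

When $M=O(L^2)$, the long-run shortfall per playthrough is $O(H\rho^2)$, regardless of the number of weights.

## 4 Lower bounds

Apart from playing, an agent learns about the game through *queries*. A query at a trunk state returns its histories, its one-step transitions, and the network's outputs there and one step later, for all weights. A query at a subgame root returns the whole subgame, including its payoffs. Our algorithms use at most $H$ queries per playthrough.

Below, the agent may make any fixed finite number $Q$ of queries, before or during play. A *resetting* agent begins every playthrough with the memory it had after training. It may use $Q$ queries in training and any one playthrough combined. Computation is unrestricted except in item 6.

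**Theorem 5.** *Let $d\ge2$, and let $\rho=Lr\le1$ except in item 4. Each statement below holds on a family of games of value $\tau=0$ with an $L$-Lipschitz network. In each game, sound weights promising $0$ lie within distance $r$ of the blueprint. The family may depend on $Q$ and $T$.*

1. ***Optimality.*** *Every agent can be forced to have $S_T\ge d\rho/24$ for $T\ge d$.*
2. ***Resetting.*** *Every resetting agent can be forced to have $S_T\ge\rho T/24$.*
3. ***No reasoning.*** *Every agent that makes no queries can be forced to have $S_T\ge\rho^2\sqrt T/648$.*
4. ***Distant blueprints.*** *Let $\rho\ge8$ and $N=\min\{2^d,\lfloor e^{\rho/8}\rfloor\}$. Every agent can be forced to have $S_N\ge N/2-2$.*
5. ***Safety in each playthrough.*** *The blueprint's exploitability $\epsilon>0$ can be arbitrarily small while the following holds. Any agent that always achieves $S_T\le\epsilon T/2$ has expected exploitability at least $\rho/72$ in some playthrough of some game.*
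6. ***Computation.*** *Let $\rho=1$, let the network be efficiently computable, and assume that pseudorandom functions exist. No agent running in time polynomial in $d$ and $T$ always keeps $S_T$ below a polynomial in $d$.*

By Theorem 1 and item 1, the optimal lifetime shortfall for $\rho\le1$ is $\Theta(d\rho)$. Items 2 and 3 use a single smooth logit, so they do not depend on a complicated network.

## 5 Conclusion and discussion

Subgame solving can teach a shared network without letting the opponent corrupt it. The agent has to keep the constraint that the gadget game reveals. Keeping the solved strategy can amplify a small error, as the example in Section 3 shows. With the constraint, a loss that a resetting agent pays in every playthrough becomes a bounded lifetime loss.

The results have three main limitations. They assume that the network represents an approximately sound actor and critic, and approximation error is paid in every playthrough. The bound grows exponentially once $\rho$ exceeds a constant. For general Lipschitz networks, Algorithm 1 is computationally inefficient. Items 4 and 6 of Theorem 5 show that the last two limitations cannot be removed in general.

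We do not know whether the factor $\ln T$ is necessary when the target is unknown. We have also not tested update (3) experimentally. Combining it with the sampled subgames of [7] would be a natural next step.

## Appendix A: Proofs

We write $\mu(f)$ for the mean of $f$ under $\mu$. The elementary inequality $|p-q|\le\frac12(p+q)|\ln(p/q)|$ gives, for distributions $P,P'$ with the same support,

$$\|P-P'\|_1\le\max|\ln(P/P')|.\tag{4}$$

### A.1 From deficits to utility

Fix an opponent strategy $y$. Under $(\pi_\theta,y)$, an infoset $J$ in the trunk or at a subgame root has probability $y(J)w_\theta(J)$. Let $J_0,\dots,J_\ell$ be the opponent's infosets up to the subgame root. For $J$ in a subgame root $s$, put

$$g_\theta(J)=\max\{-1,\ v_\theta(J)-e_s(\theta)\}.$$

For any $J$ in the trunk or at a subgame root, put

$$U_\theta(J)=\mathbb E^{\theta,y}[g_\theta(J_\ell)\mid J],\qquad X_\theta(J)=v_\theta(J)-U_\theta(J).$$

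**Lemma 1.** *The following statements hold.*

1. *$|U_\theta|\le1$, and $\pi_\theta$ earns at least $U_\theta(J_0)$ against $y$.*
2. *$|U_\theta(J)-U_{\theta'}(J)|\le6D(\theta,\theta')$.*
3. *If $J\in s$ is in the trunk and $J'$ is the next infoset, then $X_\theta(J)\le e_s(\theta)+\mathbb E^{\theta,y}[X_\theta(J')\mid J]$. At a subgame root, $X_\theta(J)\le e_s(\theta)$.*

*Proof.* By (1), the solved strategy earns at least $g_\theta(J)$ conditionally on each root infoset $J$. In particular $g_\theta(J)\le1$. This proves item 1.

Write $D=D(\theta,\theta')$. In (1), the critic changes by at most $D$ and each expected utility by at most $2D$. Hence $e_s$ changes by at most $3D$, and $g$ by at most $4D$.

The conditional probability of $J_\ell$ given $J$ is $w_\theta(J_\ell)/w_\theta(J)$ times a factor that depends only on $y$. By (4), this conditional law changes by at most $2D$ in $\ell_1$. Since $|g|\le1$, item 2 follows.

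For item 3 in the trunk, average (2) over the opponent's action and subtract the identity $U_\theta(J)=\mathbb E^{\theta,y}[U_\theta(J')\mid J]$. At a root, use the definition of $g$. ∎

If $\theta^*$ is $\zeta$-sound, item 3 gives $X_{\theta^*}(J_0)\le H\zeta$. Items 1 and 2 then show that

$$\pi_\theta\ \text{ guarantees }\ v_{\theta^*}(J_0)-H\zeta-6D(\theta,\theta^*).\tag{5}$$

### A.2 Shortfall is bounded by movement

Define the Wasserstein distance $\mathcal W(\mu,\mu')=\sup_f|\mu(f)-\mu'(f)|$, where $f$ ranges over functions that are 1-Lipschitz for $D$. The next lemma allows an infinite $\Theta$ and any rule assigning a distribution $\mu_K$ on $K$ to each set $K$.

**Lemma 2.** *Let $\Theta$ have diameter at most $\Delta$, and let $K\subseteq\Theta$ contain $\zeta$-sound weights. Suppose the trunk is played against $y$ with weights drawn from any distribution $\nu$ on $\Theta$. Put $K_{-1}=K$ and*

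$$K_t=\{\theta\in K_{t-1}:e_{s_t}(\theta)\le\zeta\}.$$

*Then, with the expectation taken over this playthrough,*

$$\mathbb E_{\theta\sim\mu_K}X_\theta(J_0)\le e^\Delta H\zeta+9e^\Delta\,\mathbb E\sum_{t=0}^{\ell}\mathcal W(\mu_{K_{t-1}},\mu_{K_t}).$$

*Proof.* Let $\bar w(J)=\mathbb E_{\theta\sim\nu}w_\theta(J)$. In the actual playthrough, $J$ has probability $P(J)=y(J)\bar w(J)$. Define

$$Z_\theta(J)=\frac{w_\theta(J)}{\bar w(J)},\qquad f_J(\theta)=Z_\theta(J)X_\theta(J).$$

The diameter bound gives $Z_\theta\le e^\Delta$. Since $\ln Z_\theta$ is 1-Lipschitz, $Z_\theta$ is $e^\Delta$-Lipschitz. By Lemma 1, $X_\theta$ is 7-Lipschitz and $|X_\theta|\le2$. Therefore $f_J$ is $9e^\Delta$-Lipschitz.

For consecutive infosets $J,J'$, the definitions give

$$Z_\theta(J)\,P^{\theta,y}(J'\mid J)=P(J'\mid J)\,Z_\theta(J').$$

Multiply item 3 of Lemma 1 by $Z_\theta(J_t)$. For every $\theta\in K_t$, we obtain

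$$f_{J_t}(\theta)\le e^\Delta\zeta+\mathbb E[f_{J_{t+1}}(\theta)\mid J_t],$$

where the expectation is under $P$ and we set $f_{J_{\ell+1}}=0$.

The infoset $J_t$ determines $s_0,\dots,s_t$, and hence $K_t$. We may therefore average the last inequality over $\mu_{K_t}$ and move this average inside the conditional expectation. Together with the Lipschitz bound, this gives

$$\mu_{K_{t-1}}(f_{J_t})\le9e^\Delta\mathcal W(\mu_{K_{t-1}},\mu_{K_t})+e^\Delta\zeta+\mathbb E[\mu_{K_t}(f_{J_{t+1}})\mid J_t].$$

Apply this inequality successively for $t=0,\dots,\ell$. There are at most $H$ steps, and $Z_\theta(J_0)=1$. ∎

### A.3 Movement of the sampling rule

**Lemma 3.** *For the sampling rule of Section 3.1, there is a function $\mathcal H$, independent of $K$ and $\psi$, such that $0\le\mathcal H\le\Gamma$ and*

$$\Phi(K)=\max_{\mu\text{ on }K}\{\mu(\psi)+\mathcal H(\mu)\}.\tag{6}$$

*The maximum is attained by $\mu_K$. Moreover, for nonempty $K'\subseteq K$,*

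$$\mathcal W(\mu_K,\mu_{K'})\le\Phi(K)-\Phi(K').\tag{7}$$

*Proof.* The choice of $\eta_k$ gives

$$\sum_k\eta_k\ln N_k=\Gamma,\qquad \sum_k\Delta_k/\eta_k=1.$$

For $\theta\sim\mu$, consider the entropy of its cell in $\mathcal P_{k+1}$ conditional on its cell in $\mathcal P_k$. Let $\mathcal H(\mu)$ be the sum of these entropies with weights $\eta_k$. The $k$-th entropy lies in $[0,\ln N_k]$, so $0\le\mathcal H\le\Gamma$. Applying the Gibbs variational formula at each cell, from the leaves upward, proves (6) and identifies the maximizer.

For (7), lower the scores on $K\setminus K'$ by a parameter $t\ge0$. Let $\mu^t$ be the resulting distribution on $K$. As $t\to\infty$, the potentials of cells that miss $K'$ tend to $-\infty$. Thus $\mu^t\to\mu_{K'}$, and the root potential tends to $\Phi(K')$.

Put $q_C=\mu^t(K\setminus K'\mid C)$, and let a dot denote differentiation in $t$. Induction from the leaves gives $\dot\Phi_C=-q_C$. For $C\in\mathcal P_k$, it follows that

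$$\dot p(C'\mid C)=p(C'\mid C)\,\frac{q_C-q_{C'}}{\eta_k}.$$

Over the children $C'$, these derivatives sum to zero, and their positive parts sum to at most $q_C/\eta_k$.

For a 1-Lipschitz $f$, the product rule gives

$$\frac d{dt}\mu^t(f)=\sum_k\sum_{C\in\mathcal P_k}\mu^t(C)\sum_{C'}\dot p(C'\mid C)\,\mu^t(f\mid C').$$

For fixed $C$, the conditional means $\mu^t(f\mid C')$ lie in an interval of length $\Delta_k$. Hence

$$\Big|\frac d{dt}\mu^t(f)\Big|\le\sum_k\frac{\Delta_k}{\eta_k}\sum_{C\in\mathcal P_k}\mu^t(C)q_C=q_\Theta=-\dot\Phi_\Theta .$$

Integrating over $t\ge0$ proves (7). ∎

### A.4 Proof of Theorem 1

Let $K^n$ be the set before playthrough $n$. It always contains $\theta^*$. Let $\Phi_n$ and $\mu_n$ be the potential and the sampling distribution for that playthrough. Let $\mathbb E_n$ condition on the past and on the opponent's current strategy. Lemmas 1–3 give

$$\mathbb E_nu_n\ge\mathbb E_{\theta\sim\mu_n}v_\theta(J_0)-9e^\Delta\,\mathbb E_n[\Phi_n(K^n)-\Phi_n(K^{n+1})]-e^\Delta H\zeta.\tag{8}$$

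**Given target.** The first term of (8) is at least $\tau$. The potential does not depend on $n$, and by (6) it lies in $[0,\Gamma]$. Summing (8) proves the first bound.

If removals that lower the potential by less than $\gamma$ are skipped, apply (8) to the proposed removal. Skipped removals contribute at most $\gamma T$ to the sum of potential drops. At most $\Gamma/\gamma$ removals are carried out. This proves the storage claim after Theorem 1.

**No target.** Put $\lambda_n=n/(9e^\Delta)$ and $M_n=\Phi_n(K^n)/\lambda_n$. Since $\lambda_n$ increases, (6) implies

$$\mathbb E_{\theta\sim\mu_n}v_\theta(J_0)\ge M_n-\frac Bn,\qquad \frac{\Phi_n(K^{n+1})}{\lambda_n}\ge M_{n+1},\qquad M_n\ge\tau .$$

Substitution in (8) gives

$$\mathbb E_nu_n\ge\mathbb E_n[nM_{n+1}-(n-1)M_n]-\frac Bn-e^\Delta H\zeta .$$

The bracketed terms telescope to $TM_{T+1}\ge T\tau$, which proves the second bound. The guarantee for each $\pi_\theta$ is (5).

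**Lipschitz networks.** Put $a=L\|\theta-\theta'\|$. Between $\theta$ and $\theta'$, $\ln w$ changes by at most $a$ and $\ln\beta$ by at most $2a$. By (4), $D(\theta,\theta')\le a$.

A subset of $\mathbb R^d$ with diameter at most $R$ splits into at most $9^d$ sets of diameter at most $R/2$. To see this, take a maximal $R/4$-separated subset, bound its size by comparing volumes, and assign each point to a nearest member.

Repeating this split gives $\Delta_k=2\rho\,2^{-k}$ and $N_k=9^d$. Thus

$$\Gamma\le\frac{2\rho d\ln9}{(1-2^{-1/2})^2}\le52\,d\rho,$$

and the bound on $B$ follows. ∎

### A.5 Proof of Theorem 2

Apply Lemma 2 with $\nu$ equal to the mixture of $\mu_n$ and $\theta_0$ that is actually played. Put

$$b_n=9e^\Delta\,\mathbb E[\Phi(K^n)-\Phi(K^{n+1})].$$

Then $b_n\ge0$ and $\sum_nb_n\le B$. As in (8),

$$\mathbb Eu_n\ge(1-p_n)(\tau-\epsilon)+p_n(\tau-b_n).\tag{9}$$

We have $Bp_1=\delta$ and $Bp_{n+1}\le Bp_n+\epsilon p_n$. Hence $Bp_T\le\delta+\epsilon\sum_{n<T}p_n$. Since $p_n$ is nondecreasing, (9) gives

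$$\sum_{n\le T}(\mathbb Eu_n-\tau+\epsilon)\ge\epsilon\sum_{n\le T}p_n-Bp_T\ge-\delta .$$

Inequality (9) also gives $S_T\le B+\epsilon\,|\{n:p_n<1\}|$. Because $\ln(1+x)\ge x/(1+x)$, this set has at most $1+\frac{B+\epsilon}{\epsilon}\ln(B/\delta)$ elements. ∎

### A.6 Proofs of Theorems 3 and 4

**Lemma 4.** *Each deficit is a maximum of pieces of the form*

$$F(\theta)=\frac{\sum_hc(h)x_\theta(h)\phi_\theta(h)}{\sum_hc(h)x_\theta(h)},\tag{10}$$

*where $c\ge0$ does not depend on $\theta$. The function $\phi_\theta(h)$ is a critic value minus either another critic value or a constant in $[-1,1]$. For an affine network, the numerator is affine in $\theta$.*

*Proof.* In the trunk, fix $(J,a)$ in (2). Let $c=P_c$ on the histories immediately following $(J,a)$, and let $\phi_\theta(h)=v_\theta(J)-v_\theta(J(h))$. The numerator is then

$$w_\theta(J)v_\theta(J)-\sum_{J'}w_\theta(J')v_\theta(J').$$

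At a subgame root, (1) is the value of a finite game with perfect recall. By the minimax theorem, the opponent may first choose a distribution $q$ over root infosets and a continuation $y$. The agent then best responds.

Write $p(J)=q(J)/w_\theta(J)$. Up to scale, $p$ ranges over all nonzero nonnegative vectors, whatever $\theta$ is. The root history has probability proportional to $c(h)x_\theta(h)$, where $c(h)=p(J(h))P_c(h)$.

Since $x_\theta$ is constant on each infoset $I$ of the agent, the law of $h$ given $I$ does not depend on $\theta$. Neither does the agent's conditional best-response value $R_{p,y}(I)\in[-1,1]$. Thus (1) is the maximum of (10) over $(p,y)$, with

$$\phi_\theta(h)=v_\theta(J(h))-R_{p,y}(I(h)).$$

In both cases the numerator is a fixed linear combination of the quantities $w_\theta(J)v_\theta(J)$ and $x_\theta(h)$. ∎

**Proof of Theorem 3.** By Lemma 4 and $w_\theta(J_0)=1$, every set $K$ is convex and compact. Its Steiner point $\operatorname{st}(K)\in K$ is the mean maximizer of $\langle g,\cdot\rangle$ over $K$, for a uniformly random unit vector $g$.

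Let $h_K(g)=\max_{\theta\in K}\langle g,\theta\rangle$. We use the classical identity $\operatorname{st}(K)=d\,\mathbb E[h_K(g)g]$, as in [16]. For $K'\subseteq K$, it gives

$$\|\operatorname{st}(K)-\operatorname{st}(K')\|\le d\,\mathbb E[h_K(g)-h_{K'}(g)].$$

Since $0\le\mathbb Eh_K(g)\le r$, the Steiner point moves at most $dr$ in total.

Apply Lemma 2 with $\mu_K$ the point mass at $\operatorname{st}(K)$, and with $\nu$ the law of the weights actually used. The movement terms sum to at most $9e^{2\rho}d\rho$.

In playthrough $n$, the average of $n^4$ maximizers has expected distance at most $r/n^2$ from the Steiner point. By Lemma 1, this costs at most $6\rho/n^2$. These costs sum to less than $10\rho$. ∎

**Proof of Theorem 4.** Differentiate a piece (10) along a unit direction, and write $\lambda=\ln x_\theta(h)$. With expectations under the normalized weights in (10),

$$F'=\mathbb E\phi'+\operatorname{Cov}(\phi,\lambda'),$$

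$$F''=\mathbb E\phi''+2\operatorname{Cov}(\phi',\lambda')+\operatorname{Cov}(\phi,\lambda'')+\mathbb E[(\phi-\mathbb E\phi)(\lambda'-\mathbb E\lambda')^2].$$

We have $|\phi|\le2$, $|\phi'|\le2L$ and $|\phi''|\le2M$. Therefore $|F'|\le4L$ and $|F''|\le4M+8L^2$. The additional piece $\tau-v_\theta(J_0)$ satisfies the same bounds.

Every piece is nonpositive at $\theta^*$. Suppose that $\|\theta-\theta^*\|\le r$ and an update occurs. Taylor's theorem gives

$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge e_n-\kappa/2\ge e_n/2 .$$

Update (3) therefore lowers $\|\theta-\theta^*\|^2$ by at least

$$\frac{e_n^2}{32L^2}-\frac{e_n^2}{64L^2}=\frac{e_n^2}{64L^2}.$$

By induction, the distance never increases, and (5) gives the stated guarantee.

Summing over updates gives $\sum_{e_n>\kappa}e_n^2\le64\rho^2$. Since $\kappa\ge8\rho^2$, it follows that $\sum_{e_n>\kappa}e_n\le8$. By Lemma 1, the expected shortfall in playthrough $n$ is at most $(H+1)\,\mathbb E\max\{e_n,0\}$. Summing over $n$ completes the proof. ∎

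### A.7 Proof of Theorem 5

Take $\theta_0=0$ and put $\alpha=\tanh(\rho/8)$. For $\rho\le1$, we have $\alpha\ge\rho/9$. In every game, the opponent may leave at the start for utility $0$. Except in item 4, the critic is identically zero.

A *coin with score $f$* is a hidden choice $z\in\{\pm1\}$ of the agent. The actor chooses it with probability proportional to $\exp(zLf(\theta)/2)$. If $f$ is 1-Lipschitz, the log-probabilities are $L$-Lipschitz. A score of $\pm r/4$ gives mean $\pm\alpha$. The agents in the lower bounds are free to ignore the actor.

A *password* is a uniformly random string of $m$ bits. The opponent announces a string publicly, one bit at a time, and play then reaches a terminal subgame. Unless stated otherwise, a wrong string gives utility $0$. The trunk and the network do not depend on the password.

Suppose that a uniformly random sign $\sigma$ affects only the payoffs behind a password that has not yet been used. Compare the agent's run with one in which those payoffs are zero. The latter run is independent of $\sigma$ and of the password. The two runs agree unless a query hits the password, which has probability at most $Q2^{-m}$. Hence any sign $z$ chosen by the agent satisfies

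$$|\mathbb E\sigma z|\le2Q2^{-m}\le\alpha/4\tag{11}$$

for large enough $m$. We bound averages over each family, so some member attains each bound.

**Item 1.** Draw $\sigma\in\{\pm1\}^d$ uniformly. The opponent announces a context $j\le d$, and the agent chooses a coin $z$ with score $f_j$. The opponent then announces a string. Each context has an independent password, which gives utility $(\sigma_jz-\alpha)/2$.

By a volume argument, the ball of radius $r$ contains $2^d$ points $\theta^\omega$, indexed by $\omega\in\{\pm1\}^d$, at mutual distance at least $r/2$. Define

$$\chi_\omega(\theta)=\max\{0,\ r/4-\|\theta-\theta^\omega\|\},\qquad f_j=\sum_\omega\omega_j\chi_\omega .$$

The supports of the $\chi_\omega$ have disjoint interiors, so $f_j$ is 1-Lipschitz. The network does not depend on $\sigma$. Under $\theta^\sigma$, every subgame has mean utility $0$. Thus $\theta^\sigma$ is sound and the game has value $0$.

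The opponent plays each context once with its password, and leaves thereafter. By (11), each of these $d$ playthroughs costs the agent at least $3\alpha/8\ge\rho/24$.

**Item 2.** Use a single context whose score is the first weight. The opponent always plays the password. A resetting agent does not remember its earlier uses, so (11) applies in every playthrough.

**Item 3.** Use the coin of item 2 and no password. Chance pays $\pm1$ with mean $c(\sigma z-\alpha)/2$, where $c=\alpha/(2\sqrt T)$. Weights with score $\sigma r/4$ are sound.

Let the opponent never leave. Given $z$, the two probabilities of payoff $1$ for $\sigma=\pm1$ lie in $[1/4,3/4]$ and differ by $c/2$. Their KL divergence is at most $4c^2/3$.

By the chain rule and Pinsker's inequality, $\mathbb E\sigma z\le c\sqrt T=\alpha/2$ in each of the first $T$ playthroughs. Hence

$$S_T\ge Tc\alpha/4=\alpha^2\sqrt T/8\ge\rho^2\sqrt T/648.$$

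**Item 4.** The agent publicly announces a key $i\le N$, and the opponent announces a string. One uniformly random key $i^*$ is correct. Every other key has its own password, which gives utility $-1$. All remaining strings give $+1$.

Index $N$ of the points from item 1 by the keys. Key $i$ has logit $L\chi_i/2$. The critic is $0$ before a key is announced, and $\min\{1,L\chi_i-1\}$ after key $i$. This network is $L$-Lipschitz.

At $\theta^{i^*}$, the correct key has probability at least $1/2$ and critic value $1$. Every other key has critic value $-1$. These weights are therefore sound, and the game has value $0$.

The opponent punishes wrong keys, and leaves forever once the correct key has been played. Unless a query hits an unused password, the agent learns only that its previous keys were wrong. Without such hits, its first $n$ keys are all wrong with probability at least $1-n/N$. It then suffers at least $(N-1)/2$ expected losses and wins at most once. Password hits change the expected total by at most $(N+1)Q2^{-m}$, which is at most $1/2$ for large $m$.

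**Item 5.** The agent chooses two coins $z_1,z_2$, whose scores are half of the first and second weights. Fix $\gamma\in(0,1]$. The opponent may attack openly, giving utility $\gamma(z_1-\alpha)/2$. Alternatively, it may announce a string, where the password gives $(\sigma z_2-z_1)/2$.

The weights $(r/2,\sigma r/2,0,\dots,0)$ are sound. The blueprint has exploitability $\epsilon=\gamma\alpha/2$.

Let the opponent always attack openly. If $S_T\le\epsilon T/2$ throughout the family, then $\mathbb Ez_1\ge\alpha/2$ in some playthrough. By (11), the password would give expected utility at most $-\alpha/8\le-\rho/72$ in that playthrough.

**Item 6.** Use the game of item 1 with $d$-bit contexts and $d$-bit passwords. Let $\sigma_j=G_k(j)$, where $G$ is a pseudorandom function with values $\pm1$ and uniformly random key $k\in\{\pm1\}^d$. Use the scores

$$f_j(\theta)=G_{\operatorname{sign}(\theta)}(j)\,\min_i|\theta_i|.$$

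These are efficiently computable. They are 1-Lipschitz because they are so on each orthant and vanish on its boundary. Replace $\alpha$ by $\alpha'=\tanh(1/(2\sqrt d))$, so that the weights $rk/\sqrt d$ are sound.

The opponent plays a new context, with its password, in each playthrough. The interaction can be simulated efficiently from oracle access to $j\mapsto\sigma_j$.

Let $T$ be polynomial in $d$. For a truly random function, the first inequality in (11) makes the average of $\mathbb E\sigma_jz$ negligible. The same holds for $G_k$, since otherwise the simulation would distinguish the two. Thus $S_T\ge T\alpha'/4$ for all large $d$. Choosing $T$ of sufficiently high degree makes this exceed any given polynomial in $d$. ∎
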